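# A Short Proof of Asymptotic Optimality for Co-optimized Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

CoCP, introduced by Su, Zhou and Luo, learns the center and radius of a prediction interval and then rescales the radius by split conformal calibration. Their main theorem states that the scaling factor tends to one, that conditional coverage is asymptotically correct, and that the length is asymptotically optimal. We give a short, self-contained proof that starts from coverage and reaches the scaling factor last. Nestedness gives conditional coverage, one inequality for unimodal densities turns coverage into length, and the scaling factor is a ratio of two radii with the same limit. The argument dispenses with the original calibration assumption and with every density condition except boundedness and unimodality. It also gives rates.

## 1 Introduction

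A conformal prediction interval is marginally valid by construction [2, 3]. Showing that it also has the right conditional coverage and the smallest possible length takes more work. Su, Zhou and Luo [1, Theorem 2] establish both properties for CoCP, whose output has the form $\widehat m(x)\pm\widehat q\,\widehat h(x)$. The center $\widehat m$ estimates the midpoint of a highest density interval (HDI) of a logistically smoothed conditional density. The radius $\widehat h$ estimates a quantile of the absolute residual, and $\widehat q$ is the conformal threshold.

The proof in [1] has a statistical part and an analytic part. The statistical part shows that $\widehat q\to1$ by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and an assumed lower bound on the score density. The analytic part proves strict unimodality of the smoothed density from the Jordan decomposition of a distributional derivative, and studies its level sets. It then uses mollifier convergence, tightness and subsequences to show that the smoothed HDI converges to the true one.

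Our starting point is that neither limit has to be established first. Rescaling the radius moves conditional coverage in the same direction at every $x$, so marginal calibration controls the conditional coverage error directly. For a unimodal density, an interval with nearly the right mass has nearly the right radius for its center. Smoothing and calibration each perturb the mass only slightly, so this one fact handles both.

This note makes three contributions. (1) **A shorter proof.** We prove all of [1, Theorem 2] from three elementary lemmas, without derivatives of the density, level sets, subsequences or empirical process bounds. (2) **Fewer assumptions.** We drop the calibration assumption, the moment condition, and the uniqueness and endpoint conditions on the HDI. (3) **Rates.** The same argument bounds the length error by the estimation errors, the smoothing temperature and $n_{\rm cal}^{-1/2}$.

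## 2 Related Work

The only earlier proof of the theorem known to us is that of [1]. It follows the pattern of Lei et al. [3, Theorem 3.4] and Sesia and Candès [4, Theorem 1], who assume that the score density is bounded below near the target quantile. Min, Peng and Zou [5] bound averaged conditional miscoverage for general weighted procedures, also under lower bounds on score densities.

Closest to our calibration step is the proof by Plassier et al. [6, Appendix B.8] of asymptotic conditional validity for rectified scores. Our Lemma 2 is a result of that kind, and we claim no priority for it. It combines the nested-set view of Gupta, Kuchibhotla and Ramdas [7] with the known Beta law of training-conditional coverage [8; 9, Chapter 4]. Laplante [10] converts coverage gaps into inclusions between nested sets. Ohn [11] splits the excess volume of a prediction set into coverage error and excess mass under a margin condition. Lemma 1 performs a related conversion using only unimodality.

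Lemma 3 recovers [1, Lemma 1] by the classical single-crossing argument for monotone likelihood ratios [12, 13]. Strict log-concavity of the logistic kernel is also the key property in [1], in the tradition of Ibragimov [14]. We apply it to the finite difference $f(t+h)-f(t-h)$, which gives optimality of the interval directly. The Lipschitz bounds in Section 3 appear in [1] as well, and are reproved here.

## 3 The Geometry of Concentric Intervals

This section concerns one conditional distribution, so we omit $x$. Fix $\alpha\in(0,1)$ and put
$$p=1-\alpha,\qquad \gamma=\tfrac13\min\{\alpha,1-\alpha\}.$$
Let $f\le M$ be a probability density with distribution function $F$. Assume that $f$ is *unimodal*: for some $\nu$, it is nondecreasing on $(-\infty,\nu]$ and nonincreasing on $[\nu,\infty)$.

**Mass and radius.** For $\beta>0$ let
$$K_\beta(t)=\frac{1}{4\beta}\operatorname{sech}^2\frac{t}{2\beta}$$
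be the logistic kernel. Set $f_\beta=f*K_\beta$ and $f_0=f$. For $\beta\ge0$ define
$$\Gamma_\beta(m,h)=\int_{m-h}^{m+h}f_\beta(y)\,dy,\qquad \phi_\beta(m)=\min\{h\ge0:\Gamma_\beta(m,h)\ge p\}.$$
Thus $\phi_0(m)$ is the $p$-quantile of $|Y-m|$. The following facts are checked in Appendix A.1:
$$\Gamma_\beta(m,\phi_\beta(m))=p,\qquad |\phi_\beta(m)-\phi_\beta(m')|\le|m-m'|,\qquad \lim_{|m|\to\infty}\phi_\beta(m)=\infty, \tag{1}$$
$$|\Gamma_0(m,h)-\Gamma_0(m,h')|\le2M|h-h'|,\qquad |\Gamma_\beta(m,h)-\Gamma_0(m,h)|\le2M\beta. \tag{2}$$
By (1), each $\phi_\beta$ attains a positive minimum. Write $h^*=\min\phi_0$. Every shortest interval $C^*$ of mass at least $p$ has length $2h^*$.

**From mass to radius.** The next lemma is used both for the smoothing bias and for the calibrated radius.

**Lemma 1 (Coverage determines the radius).** *There is $c>0$, depending only on $f$ and $\alpha$, such that for all $m\in\mathbb R$ and $h\ge0$ with $|\Gamma_0(m,h)-p|\le\gamma$,*
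$$|h-\phi_0(m)|\le\frac{|\Gamma_0(m,h)-p|}{c}.$$

## 4 Calibrating a Nested Family of Intervals

Let the training data $\mathcal D_{\rm train}$, the calibration data $\mathcal D_{\rm cal}$ and a test pair $(X,Y)$ be i.i.d. from $P$. Suppose that $Y\mid X=x$ has density $f(\cdot\mid x)$. The objects of Section 3 now depend on $x$, and we write $\Gamma_0(m,h;x)$, $h^*(x)$, $c(x)$ and so on.

**The CoCP interval.** Training produces functions $\widehat m$ and $\widehat h>0$. As in [1], the training procedure enters the theorem only through Assumption 2 below. Put $N=n_{\rm cal}$ and $k=\lceil(N+1)p\rceil$. We take $N\ge p/\alpha$, so that $k\le N$. Let $\widehat q$ be the $k$-th smallest of the calibration scores $S_i=|Y_i-\widehat m(X_i)|/\widehat h(X_i)$. The prediction interval is
$$\widehat C(x)=\bigl[\widehat m(x)-\widehat q\,\widehat h(x),\ \widehat m(x)+\widehat q\,\widehat h(x)\bigr].$$

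**Coverage before and after calibration.** For $t\ge0$ set
$$\Delta_t(x)=\bigl|\Gamma_0\bigl(\widehat m(x),t\widehat h(x);x\bigr)-p\bigr|.$$
Then $\Delta_1$ is the conditional coverage error before calibration, and
$$\Delta_{\widehat q}(x)=\bigl|\mathbb P(Y\in\widehat C(X)\mid X=x,\mathcal D_{\rm train},\mathcal D_{\rm cal})-p\bigr|.$$

**Lemma 2 (Calibration preserves conditional coverage).**
$$\mathbb E\Bigl[\int\Delta_{\widehat q}\,dP_X\Bigm|\mathcal D_{\rm train}\Bigr]\le2\int\Delta_1\,dP_X+N^{-1/2}.$$

## 5 Theoretical Properties

We first give a deterministic bound on the radius of any interval centered near the smoothed HDI. We then state the main theorem. All proofs are in Appendix A.

### 5.1 The Smoothed HDI and a Deterministic Length Bound

Here $f$ is again a single unimodal density bounded by $M$.

**Definition 1 (Smoothed HDI [1]).** For $\beta>0$, a pair $(m,h)$ with $h>0$ is a *smoothed HDI* if $\Gamma_\beta(m,h)=p$ and $f_\beta(m-h)=f_\beta(m+h)$.

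**Lemma 3 (Balanced intervals are shortest).** *For each $\beta>0$ there is exactly one smoothed HDI. Its center $m_\beta^\dagger$ is the unique minimizer of $\phi_\beta$.*

**Proposition 1 (Length bound).** *If $0<2M\beta\le\gamma$ and $|\Gamma_0(m,h)-p|\le\gamma$, then*
$$|h-h^*|\le|m-m_\beta^\dagger|+\frac{|\Gamma_0(m,h)-p|+4M\beta}{c}.$$

### 5.2 Coverage, Length and the Conformal Threshold

Let $n$ be the total sample size, and suppose $N\to\infty$ as $n\to\infty$.

**Assumption 1 (Bounded unimodal densities).** For some $M<\infty$ and $P_X$-almost every $x$, the density $f(\cdot\mid x)$ is unimodal and bounded by $M$.

**Assumption 2 (Consistency, as in [1]).** There are deterministic sequences $\beta_n\to0^+$ and $\eta_{m,n},\eta_{h,n}\to0$ such that, on events $E_n$ determined by $\mathcal D_{\rm train}$ with $\mathbb P(E_n)\to1$,
$$\int\bigl(\widehat m(x)-m^\dagger_{\beta_n}(x)\bigr)^2\,dP_X\le\eta_{m,n},\qquad \int\bigl(\widehat h(x)-\phi_0(\widehat m(x);x)\bigr)^2\,dP_X\le\eta_{h,n}.$$

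Define the null sequences
$$r_n=N^{-1/2}+\sqrt{\eta_{h,n}},\qquad s_n=r_n+\sqrt{\eta_{m,n}}+\beta_n.$$

**Theorem 1 (Asymptotic optimality of CoCP).** *Under Assumptions 1 and 2, the following hold as $n\to\infty$.*

*(i) The threshold satisfies $\widehat q=1+O_{\mathbb P}(r_n)$. In particular, $\widehat q\xrightarrow{\mathbb P}1$.*

*(ii) There are measurable sets $\Lambda_n=\Lambda_n(\mathcal D_{\rm train},\mathcal D_{\rm cal})$ with $\mathbb P(X\in\Lambda_n\mid\mathcal D_{\rm train},\mathcal D_{\rm cal})\ge1-\sqrt{r_n}$ and*
$$\sup_{x\in\Lambda_n}\bigl|\mathbb P(Y\in\widehat C(X)\mid X=x,\mathcal D_{\rm train},\mathcal D_{\rm cal})-(1-\alpha)\bigr|=O_{\mathbb P}(\sqrt{r_n}).$$

*(iii) The length satisfies $\mathrm{Len}(\widehat C(X))/\mathrm{Len}(C^*(X))=1+O_{\mathbb P}(s_n)$. In particular, the ratio tends to $1$ in probability.*

**Remark 1 (Relation to the original theorem).** Assumption 1 is part of condition (D1) of [1]. Assumption 2 is their Assumption 2, with $E_n$ the intersection of their two events. Hence Theorem 1 contains [1, Theorem 2], and part (i) also gives the rate in [1, Proposition 3]. We do not use their conditions (D2)–(D4), the condition $\mathbb E|Y|<\infty$, or their Assumption 3, which bounds $\widehat h$ by constants and the score density from below.

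**Remark 2 (Additional cases).** Exponential, uniform and Cauchy responses all satisfy Assumption 1. Thus HDIs at a support boundary, treated separately in [1, Appendix B], need no extra argument, and neither do nonunique HDIs. Dropping the upper bound on $\widehat h$ also matters. The proof shows that $\widehat h(X)/h^*(X)\to1$ in probability, so such a bound forces $h^*$ to be essentially bounded. That would exclude $Y\mid X=x\sim\mathcal N(0,1+x^2)$ with Gaussian $X$.

## 6 Conclusions

The asymptotic guarantees for CoCP follow from three facts: calibration preserves conditional coverage, coverage determines the radius, and a balanced smoothed interval is shortest. Once these are in place, the convergence of the conformal threshold is a consequence of the other conclusions.

As in [1], consistency of the fitted functions is assumed. Our $O_{\mathbb P}$ bounds are for a fixed distribution, since they involve the law of $c(X)$. We do not address the second-order bias expansion of [1, Appendix B], which needs further smoothness and is not part of the main theorem.

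## Appendix A. Proofs of the Main Results

### A.1 Conventions and Elementary Facts

Conditional densities are taken jointly measurable, and the null set in Assumption 1 is discarded. The functions of $x$ used below are then measurable, being obtained from quantiles, values of $f$, and minima or unique minimizers of continuous functions. Any randomness used in fitting is included in $\mathcal D_{\rm train}$.

The equality in (1) holds because $\Gamma_\beta(m,\cdot)$ increases continuously from $0$ to $1$. The Lipschitz bound holds because the interval with center $m'$ and radius $h+|m-m'|$ contains the one with center $m$ and radius $h$. The limit holds because $\Gamma_\beta(m,h)\to0$ as $|m|\to\infty$ for each fixed $h$.

The first bound in (2) follows from $f\le M$. For the second, let $Z$ have density $K_1$, so that $\Gamma_\beta(m,h)=\mathbb E\,\Gamma_0(m-\beta Z,h)$. Shifting an interval by $s$ changes its mass by a difference of two numbers in $[0,M|s|]$. It remains to note that $\mathbb E|Z|=2\int_0^\infty(1+e^t)^{-1}dt\le2$.

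### A.2 Proof of Lemma 1

The set $\{y:\gamma\le F(y)\le1-\gamma\}$ is a compact interval $[a,b]$. Put $c=\min\{f(a),f(b)\}$. There is mass on both sides of $a$ and on both sides of $b$, so unimodality gives $c>0$. It also gives $f\ge c$ on $[a,b]$.

Let $r\le R$ be the numbers $h$ and $\phi_0(m)$ in increasing order. The intervals centered at $m$ with these radii have masses in $[p-\gamma,p+\gamma]\subseteq[2\gamma,1-2\gamma]$. The larger interval therefore leaves mass at least $\gamma$ on one side. By symmetry, suppose it is the right side. Then
$$\gamma\le F(m+r)\le F(m+R)\le1-\gamma,$$
so $[m+r,m+R]\subseteq[a,b]$. Consequently
$$c(R-r)\le\int_{m+r}^{m+R}f\le\Gamma_0(m,R)-\Gamma_0(m,r)=|\Gamma_0(m,h)-p|.\qquad\square$$

### A.3 Proof of Lemma 2

Condition on $\mathcal D_{\rm train}$. Write $G_t(x)=\Gamma_0(\widehat m(x),t\widehat h(x);x)$ and $H(t)=\int G_t\,dP_X$. The difference $G_{\widehat q}(x)-G_1(x)$ is nonnegative for all $x$ if $\widehat q\ge1$, and nonpositive for all $x$ otherwise. Hence
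$$\int|G_{\widehat q}-G_1|\,dP_X=|H(\widehat q)-H(1)|\le|H(\widehat q)-p|+\int\Delta_1\,dP_X.$$
By the triangle inequality,
$$\int\Delta_{\widehat q}\,dP_X\le|H(\widehat q)-p|+2\int\Delta_1\,dP_X.$$

The function $H$ is the distribution function of each score $S_i$, and it is continuous. So $H(\widehat q)$ is the $k$-th order statistic of $N$ independent uniform variables, with law $\mathrm{Beta}(k,N+1-k)$. Its mean $k/(N+1)$ is within $1/(N+1)$ of $p$, and its variance is at most $1/(4N)$. Therefore
$$\mathbb E|H(\widehat q)-p|\le\frac1{N+1}+\frac1{2\sqrt N}\le\frac1{\sqrt N}.\qquad\square$$

### A.4 Proof of Lemma 3

The density $f_\beta$ is continuous and positive. For fixed $h>0$, put $g(t)=f(t+h)-f(t-h)$ and
$$D(s)=\partial_s\Gamma_\beta(s,h)=f_\beta(s+h)-f_\beta(s-h)=\int g(t)K_\beta(t-s)\,dt.$$

*Existence.* Let $m$ minimize $\phi_\beta$, and take $h=\phi_\beta(m)$. For every $s$,
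$$\Gamma_\beta(s,h)\le\Gamma_\beta(s,\phi_\beta(s))=p=\Gamma_\beta(m,h).$$
Thus $D(m)=0$, and $(m,h)$ is a smoothed HDI.

*Optimality and uniqueness.* Let $(m,h)$ be any smoothed HDI, so that $h=\phi_\beta(m)$ and $D(m)=0$. By unimodality, $g$ is nonnegative on $(-\infty,\nu-h]$, nonincreasing on $[\nu-h,\nu+h]$, and nonpositive on $[\nu+h,\infty)$. So there is $t_0$ with $g\ge0$ to the left of $t_0$ and $g\le0$ to the right. Also, $g$ is not almost everywhere zero, because a probability density cannot be periodic.

Let $s>m$. Since $(\log K_\beta)'(t)=-\beta^{-1}\tanh\bigl(t/(2\beta)\bigr)$ is strictly decreasing, the ratio $L(t)=K_\beta(t-s)/K_\beta(t-m)$ is strictly increasing. Hence
$$D(s)=D(s)-L(t_0)D(m)=\int g(t)\,\bigl[L(t)-L(t_0)\bigr]\,K_\beta(t-m)\,dt<0.$$
For $s<m$ the ratio is strictly decreasing, and the same identity gives $D(s)>0$. It follows that $\Gamma_\beta(s,h)<p$, and so $\phi_\beta(s)>h$, for every $s\ne m$. Thus $m$ is the unique minimizer of $\phi_\beta$, which determines the pair $(m,h)$. $\square$

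### A.5 Proof of Proposition 1

By (1) and (2), $|\Gamma_0(s,\phi_\beta(s))-p|\le2M\beta\le\gamma$ for every $s$. Lemma 1 then gives
$$\sup_s|\phi_\beta(s)-\phi_0(s)|\le2M\beta/c.$$
Since $m_\beta^\dagger$ minimizes $\phi_\beta$ by Lemma 3, it minimizes $\phi_0$ to within $4M\beta/c$. The Lipschitz bound in (1) yields
$$0\le\phi_0(m)-h^*\le|m-m_\beta^\dagger|+4M\beta/c.$$
Adding the bound of Lemma 1 for $|h-\phi_0(m)|$ completes the proof. $\square$

### A.6 Proof of Theorem 1

By (1) and (2), $\Delta_1(x)\le2M|\widehat h(x)-\phi_0(\widehat m(x);x)|$. On $E_n$, the Cauchy–Schwarz inequality therefore gives $\int\Delta_1\,dP_X\le2M\sqrt{\eta_{h,n}}$. Put $A_n=\int\Delta_{\widehat q}\,dP_X$. By Lemma 2 and the independence of $X$ from the data,
$$\mathbb E\bigl[\Delta_{\widehat q}(X)\mathbf 1_{E_n}\bigr]=\mathbb E\bigl[A_n\mathbf 1_{E_n}\bigr]\le N^{-1/2}+4M\sqrt{\eta_{h,n}}.$$
Since $\mathbb P(E_n)\to1$, these bounds, Assumption 2 and Markov's inequality show that
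$$A_n,\ \Delta_1(X),\ \Delta_{\widehat q}(X)=O_{\mathbb P}(r_n),\qquad \widehat m(X)-m^\dagger_{\beta_n}(X)=O_{\mathbb P}(\sqrt{\eta_{m,n}}). \tag{3}$$

**Part (ii).** Take $\Lambda_n=\{x:\Delta_{\widehat q}(x)\le A_n/\sqrt{r_n}\}$. Markov's inequality gives $P_X(\Lambda_n)\ge1-\sqrt{r_n}$; if $A_n=0$, then $P_X(\Lambda_n)=1$. On $\Lambda_n$ the coverage error is at most $A_n/\sqrt{r_n}=O_{\mathbb P}(\sqrt{r_n})$.

**Part (iii).** Let $t$ be either $1$ or $\widehat q$. For large $n$ we have $2M\beta_n\le\gamma$, and by (3), $\Delta_t(X)\le\gamma$ with probability tending to one. On that event Proposition 1 gives
$$\bigl|t\,\widehat h(X)-h^*(X)\bigr|\le\bigl|\widehat m(X)-m^\dagger_{\beta_n}(X)\bigr|+\frac{\Delta_t(X)+4M\beta_n}{c(X)}.$$
The variables $c(X)$ and $h^*(X)$ are almost surely positive, and their laws do not depend on $n$. Their reciprocals are therefore $O_{\mathbb P}(1)$. With (3), we obtain
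$$\frac{\widehat q\,\widehat h(X)}{h^*(X)}=1+O_{\mathbb P}(s_n),\qquad \frac{\widehat h(X)}{h^*(X)}=1+O_{\mathbb P}(s_n). \tag{4}$$
The first statement is (iii).

**Part (i).** Dividing the two statements in (4) gives $\widehat q\xrightarrow{\mathbb P}1$. For the rate, apply Lemma 1 at the center $\widehat m(X)$ to the radii $\widehat q\,\widehat h(X)$ and $\widehat h(X)$. With probability tending to one,
$$|\widehat q-1|\le\frac{\Delta_{\widehat q}(X)+\Delta_1(X)}{c(X)\,\widehat h(X)}.$$
By (3) and (4), the right side is $O_{\mathbb P}(r_n)$. $\square$
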